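\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Act}{\mathbb U}
\newcommand{\Reg}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Erg}{\mathscr E}
\newcommand{\pl}{\mathfrak p}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Loss}{Loss}

\begin{document}

\title[Entropy criteria for robust ergodic control]{Exact Entropy Criteria for Robust Ergodic Control of Diffusions Switched by an Observed Non-Markovian Clock}
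\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ergodic control of nondegenerate regime-switching diffusions in which a marked point process, the clock, triggers regime changes with probabilities that depend on the state and the action. The clock is exogenous and observed, its intensities lie between two fixed positive constants, and its memory is arbitrary. The cost is bounded, and the controlled system, or plant, satisfies a synchronization condition and a Lyapunov condition. We determine exactly which errors in the law of the clock are harmless for all such plants. The feedbacks obtained from the ergodic HJB equations of approximating clocks $P_n$ have vanishing loss under the true clock $P$ if and only if the relative entropy rate $H(P|P_n)$ tends to zero. For stationary clocks, the optimal costs converge if and only if $P_n\to P$ weakly and the entropy rates converge. Neither property implies the other. Both criteria remain sufficient when the coefficients are also approximated, locally uniformly and with common structural bounds. As a consequence, each plant has a single feedback that is optimal for every stationary clock in the class. Under a geometric Lyapunov condition and with correct coefficients, the loss is at most a constant times $\sqrt{H(P|P_n)}$, and this exponent is sharp.
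\end{abstract}

\maketitle

\section{Introduction}

A controller is computed from a model and then run on a system that differs from it. As the model improves, one hopes that the predicted optimal cost approaches the true one (\emph{continuity}) and that the computed controller becomes optimal for the true system (\emph{robustness}). Pradhan and Rathia \cite{PR} studied both questions for regime-switching diffusions with incorrect coefficients, following the work of Pradhan and Y\"uksel \cite{PY} on diffusions.

In \cite{PR}, as in the classical theory \cite{GAM,ABG}, a Poisson random measure drives the switching. Real failures, demands and market shocks cluster, follow seasons and have long memory, and no adjustment of the coefficients captures this. Non-Markovian switching is the first direction left open in \cite[Section~8]{PR}. Here it is not even clear in what sense a model should be close to the truth. We answer this question for the ergodic cost when the memory is exogenous and observed.

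Formally, let a marked point process with law $P$, which we call the clock, supply occasions for switching. Its intensities may depend on its whole past, but they lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The controller sees the clock and cannot alter it. The controller does influence the drift, and also what each event does to the regime. The diffusion, its response to the clock and the running cost form the plant. Write $H(P|P')$ for the relative entropy per unit time, and $\Ent(P)$ for its value when $P'$ is a fixed Poisson law. Requiring each property for all plants, we prove
\begin{align*}
\text{robustness}&\iff H(P|P_n)\to0,\\
\text{continuity}&\iff P_n\to P\text{ weakly and }\Ent(P_n)\to\Ent(P)\qquad\text{(stationary clocks)}.
\end{align*}
If the true clock is Poisson, the second condition becomes $H(P_n|P)\to0$. The two questions of \cite{PR} then correspond to the two orders of the arguments of relative entropy.

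The existing robustness results for long-run control that we know of give sufficient conditions within Markov or hidden Markov models. Besides \cite{PR,PY}, see \cite{KRY} for discrete time and \cite{DKY} for partial observation with a contracting filter. On a finite horizon in discrete time, the topology generated by optimal stopping values is the adapted weak topology \cite{BBBE}. Our continuity theorem is an ergodic counterpart of that result. It cannot be reduced to convergence on finite horizons (Example~\ref{ex:window}). We know of no earlier necessary and sufficient condition for either property in ergodic control with arbitrary memory.

Several ideas come from elsewhere. Closeness in distribution and entropy, and the comparison with independent blocks, belong to Ornstein's theory \cite{Orn}. For prediction, where decisions do not affect any state, it is classical that relative entropy is the excess logarithmic loss and that its square root bounds other excess losses \cite{MF}. Universal strategies are known for such problems \cite{Alg} and for finite controlled systems with finite memory \cite{FMVW}, and the mixture that we use is Ryabko's device \cite{Rya}. HJB equations with random coefficients go back to Peng \cite{Peng}. Coupling is an established route to the vanishing discount limit in Markov problems \cite{DHT}.

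The obstacle in our setting is that one event may change the forecast of the entire future, so the value function need not have bounded oscillation across histories as the discount vanishes. We couple two copies of the plant under the \emph{same} clock, and we replace the constant in the ergodic HJB equation by a function of the clock's past. No mixing of the clock is then needed.

\medskip\noindent\textbf{Contributions.} All plants are nondegenerate, have bounded cost, and satisfy the synchronization and Lyapunov conditions of Section~\ref{sec:problem}. All clocks are as described above.
\begin{enumerate}
\item \textbf{Ergodic HJB equation.} It has a solution for every clock, stationary or not, and its minimizing selectors are optimal (Theorems~\ref{thm:hjb} and~\ref{thm:ver}).
\item \textbf{Continuity of optimal values.} For stationary clocks, it holds for all plants exactly when the clocks converge weakly and in entropy rate (Theorem~\ref{thm:cont}).
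\item \textbf{Robustness of optimal feedbacks.} The HJB selectors are robust for all plants exactly when $H(P|P_n)\to0$ (Theorem~\ref{thm:rob}). The condition is already necessary for one two-state machine with varying costs. With geometric stability and correct coefficients, the loss is $O(\sqrt{H(P|P_n)})$.
\end{enumerate}
Both sufficiency statements allow simultaneous, locally uniform errors in all coefficients, with common structural bounds. The corollaries show that, for stationary true clocks:
\begin{itemize}
\item continuity for all plants yields robustness once the model's memory is periodically erased;
\item each plant has one feedback that is optimal whatever the clock;
\item under geometric stability, a Markov model with finitely many additional regimes yields an $\varepsilon$-optimal control.
\end{itemize}

\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:problem} describes the model. Section~\ref{sec:erg} proves the two criteria and their corollaries. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The appendix constructs the solution of the HJB equation and proves the verification theorem.

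\section{Description of the problem}\label{sec:problem}

Fix $K\ge1$ and $0<\lambda_-\le\lambda_+$, and put $\Lambda=[\lambda_-,\lambda_+]^K$. A \emph{history} $\eta$ is a finite sequence of events $(t_l,k_l)$ with nondecreasing times $t_l\ge0$ and marks $k_l\in\{1,\dots,K\}$. Its last time is $|\eta|$, with $|\emptyset|=0$. Appending an event gives $\eta\oplus(t,k)$.

A \emph{clock} is a Borel function $\lambda(t,\eta)\in\Lambda$, defined for $t\ge|\eta|$. It determines the law $P$ of a marked point process with history $\eta_t$ and intensity $\lambda_t=\lambda(t,\eta_{t-})$. We denote a clock by its law, with a version of the intensity understood. It is \emph{stationary} if $P$ is invariant under time shifts, and \emph{Poisson} if $\lambda$ is constant.

Let $\Reg$ be a finite set of regimes and $\Act$ a compact metric space of actions. The state $Z=(X,S)\in\R^d\times\Reg$ evolves as follows.
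\begin{itemize}
\item $dX_t=b(Z_t,U_t)\,dt+\sigma(Z_t)\,dW_t$.
\item The regime jumps spontaneously from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)$. We put $m_{ii}=-\sum_{j\ne i}m_{ij}$.
\item At an event with mark $k$, the regime passes from $i$ to $j$ with probability $q^k_{ij}(X_t,U_t)$, where $q^k$ is a stochastic matrix.
\end{itemize}
An \emph{admissible control} is a predictable $\Act$-valued process $U$ on any filtered space carrying this system. In that filtration, $W$ is a Wiener process and spontaneous jumps have the stated intensities. Events of mark $k$ resulting in regime $j$ have intensity $\lambda_{t,k}\,q^k_{S_{t-}j}(X_t,U_t)$, and they never coincide with spontaneous jumps. In particular, the clock has law $P$ under every control.

A \emph{feedback} is a control $U_t=v(t,Z_{t-},\eta_{t-})$ with $v$ Borel. A \emph{relaxed feedback} takes values in the probability measures on $\Act$, and the coefficients are then averaged. In both cases, solving the diffusion equation between jumps gives a process that is unique in law. Its conditional law given the path of the clock does not depend on $P$.

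Put $a=\frac12\sigma\sigma^{\mathsf T}$. For a function $f(t,z,\eta)$ write $f^{+k}(t,z,\eta)=f(t,z,\eta\oplus(t,k))$. Suppressing $(t,\eta)$, the generator at $z=(x,i)$ is
\begin{align*}
\A^\lambda_\zeta f(z)={}&\Tr(a(z)\nabla^2f(z))+b(z,\zeta)\cdot\nabla f(z)+\sum_jm_{ij}(x,\zeta)f(x,j)\\
&+\sum_k\lambda_k\Big(\sum_jq^k_{ij}(x,\zeta)f^{+k}(x,j)-f(z)\Big).
\end{align*}

\subsection{Assumptions}
A \emph{plant} is a collection $\pl=(b,\sigma,m,q,c)$, where $c(z,\zeta)$ is the running cost, that satisfies (A1)--(A6). The dimension and the sets $\Reg,\Act$ may vary with the plant.
\begin{itemize}
\item[(A1)] \emph{Regularity.} The functions $b,m,q,c$ are continuous, and $\sigma$ is locally Lipschitz in $x$.
\item[(A2)] \emph{Growth.} $\langle b(z,\zeta),x\rangle^++\|\sigma(z)\|^2\le C_0(1+|x|^2)$.
\item[(A3)] \emph{Nondegeneracy.} The matrix $a$ is uniformly positive definite on bounded sets.
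\item[(A4)] \emph{Synchronization.} Draw an unlabelled arrow $i\to j$, $j\ne i$, if $\min_\zeta m_{ij}(x,\zeta)>0$ for some $x$. Draw an arrow $i\to j$ labelled $k$, possibly a loop, if $\min_\zeta q^k_{ij}(x,\zeta)>0$ for some $x$. There are a regime $i_*$ and a word $k_1\cdots k_r$, possibly empty, such that every regime is joined to $i_*$ by a path whose labels spell this word.
\item[(A5)] \emph{Boundedness.} $0\le c\le M$ and $|m_{ij}|\le M$.
\item[(A6)] \emph{Lyapunov stability.} There are continuous functions $\V,h\ge1$ on $\R^d\times\Reg$ with compact sublevel sets, with $\V$ of class $C^2$ in $x$, such that $\A_\zeta^\lambda\V\le C_0-h$ for all $\zeta\in\Act$ and $\lambda\in\Lambda$.
\end{itemize}
For rates we also use geometric stability.
\begin{itemize}
\item[(G)] In (A6), $h\ge\delta\V$ for some $\delta>0$, and $\V(x,i)\le C_0\V(x,j)$ for all $x,i,j$.
\end{itemize}

If every $q^k$ is the identity, we recover the model of \cite{PR}. The irreducibility assumed there gives (A4) with the empty word, and (A6) is the Lyapunov condition used there. If instead $m=0$ and $q^k_{ij}=\one_{\{j=k\}}$, the regime is the latest mark. This covers exogenous regime processes with arbitrary memory, semi-Markov ones included, whose transition intensities all lie in $[\lambda_-,\lambda_+]$. One only has to add fictitious events that repeat the current mark.

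\subsection{Cost criterion}
Fix an initial state. For a model $(\pl,P)$, put
\[
J_T(U)=\E\int_0^Tc(Z_t,U_t)\,dt,\qquad J_T^*=\inf_UJ_T(U),\qquad
\Erg^*(\pl,P)=\inf_U\limsup_{T\to\infty}\frac{J_T(U)}T.
\]
The loss of a feedback $v$ is
\[
\Loss(v;\pl,P)=\limsup_{T\to\infty}\frac{J_T(v)-J_T^*}T .
\]
For stationary $P$ we shall see that $J_T^*/T\to\Erg^*(\pl,P)$. The loss is then the ergodic cost of $v$ minus the optimal ergodic cost.

\subsection{Approximating models}
For two plants with the same state and action spaces, let $\|\pl-\pl'\|_R$ be the largest difference between their coefficients on $\{|x|\le R\}\times\Reg\times\Act$. We write $\pl_n\to\pl$ if $\|\pl_n-\pl\|_R\to0$ for every $R$, and if the local Lipschitz constants of $\sigma_n$, the constants in (A2), (A3), (A5), (A6) and the pair $(\V,h)$ can be taken the same as for $\pl$.

Each arrow of $\pl$ has a positive lower bound on some ball. After discarding finitely many $n$, half that bound holds for $\pl_n$ on the same ball. A constant is \emph{structural} if it depends only on these common data, local bounds for the coefficients, $\Lambda$ and the initial state. Structural constants do not depend on $n$, the clock, the control or the horizon.

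For clocks $P,P'$, the relative entropy of their restrictions to $(0,T]$ is given by the likelihood formula for point processes \cite{Bre}:
\begin{equation}\label{eq:H}
H_T(P|P')=\E^P\int_0^T\varphi(\lambda_t,\lambda'_t)\,dt,\qquad
\varphi(\lambda,\lambda')=\sum_k\Big(\lambda_k\log\frac{\lambda_k}{\lambda_k'}-\lambda_k+\lambda_k'\Big).
\end{equation}
By Taylor's formula,
\begin{equation}\label{eq:quad}
\frac{|\lambda-\lambda'|^2}{2\lambda_+}\le\varphi(\lambda,\lambda')\le\frac{|\lambda-\lambda'|^2}{2\lambda_-},\qquad\lambda,\lambda'\in\Lambda.
\end{equation}
Let $\Pi$ be the Poisson clock with all intensities equal to $\lambda_+$, and set
\[
H(P|P')=\limsup_{T\to\infty}\frac{H_T(P|P')}T,\qquad\Ent(P)=H(P|\Pi).
\]
For stationary $P$, the number $\Ent(P)$ is the usual entropy rate of the point process, up to its sign and an affine function of the mean rates.

\subsection{Continuity and robustness problems}
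Given a true clock $P$, we ask which sequences $P_n$ have the following properties for all $\pl_n\to\pl$.
\begin{itemize}
\item \textbf{Continuity:} $\Erg^*(\pl_n,P_n)\to\Erg^*(\pl,P)$.
\item \textbf{Robustness:} $\Loss(v_n;\pl,P)\to0$ whenever $v_n$ is an optimal feedback for $(\pl_n,P_n)$ in the sense of Definition~\ref{def:opt}.
\end{itemize}

\subsection*{Notation}
$B_R$ is the open ball of radius $R$ about the origin, and $W^{1,2,p}$ is the parabolic Sobolev space, with a fixed $p>d+2$. Weak convergence of clocks refers to the vague topology on point configurations. The history $\theta_u\eta$ consists of the events of $\eta$ after time $u$, shifted back by $u$. The clock $P^L$ has intensity $\lambda(t-jL,\theta_{jL}\eta)$ for $jL\le t<(j+1)L$. It consists of independent copies of the restriction of $P$ to $(0,L]$.

\section{Analysis of Ergodic Cost}\label{sec:erg}

\subsection{The HJB equation}
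We first state the optimality equation and a verification theorem that allows an incorrect model. Both are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:hjb}
For every plant and every clock, the vanishing discount limit yields Borel functions $D(t,z,\eta)$ and $\rho(t,\eta)$ such that, for every $(i,\eta)$ and almost every $(t,x)$ with $t\ge|\eta|$,
\begin{equation}\label{eq:hjb}
\partial_tD+\min_{\zeta\in\Act}\big[\A_\zeta^{\lambda(t,\eta)}D+c(z,\zeta)\big]=\rho(t,\eta).
\end{equation}
For all $\epsilon,R>0$, there are structural constants such that
\begin{equation}\label{eq:bounds}
|D|\le\epsilon\V+C_\epsilon,\qquad|\rho|\le C,\qquad
\sup_{i,\eta,\;s\ge|\eta|}\|D(\cdot,\cdot,i,\eta)\|_{W^{1,2,p}((s,s+1)\times B_R)}\le C_R.
\end{equation}
Under \textup{(G)}, $|D|\le C\sqrt\V$. For a clock of the form $P^L$, we have $\rho(t,\eta)=\rho(t-jL,\theta_{jL}\eta)$ for $jL<t<(j+1)L$.
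\end{theorem}

\begin{definition}\label{def:opt}
An \emph{optimal feedback} is a feedback that attains the minimum in \eqref{eq:hjb} for every $(i,\eta)$ and almost every $(t,x)$.
\end{definition}

Optimal feedbacks exist by measurable selection. For a Poisson clock, $D$ depends only on $z$ and $\rho$ is constant, so \eqref{eq:hjb} is the usual ergodic HJB system. Some definition of this kind is needed, because minimizing the ergodic cost of a model does not constrain the action on long histories that are atypical for that model.

\begin{theorem}\label{thm:ver}
Let $(\pl,P)$ be the true model and $(\pl',P')$ a model with the same structural data. Let $(D,\rho)$ and an optimal feedback $v$ be computed for $(\pl',P')$. Put $G_T=\E^P\int_0^T\rho(t,\eta_t)\,dt$. For every $\varepsilon>0$, there are structural $R,C$, depending on $\varepsilon$, such that in the true model
\begin{equation}\label{eq:ver}
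G_T-\Delta_T\le J_T^*\le J_T(v)\le G_T+\Delta_T\qquad\text{for all }T>0,
\end{equation}
where
\[
\Delta_T=\varepsilon T+C\Big(1+T\|\pl-\pl'\|_R+\sqrt{T\,H_T(P|P')}\Big).
\]
If $\pl'=\pl$ and \textup{(G)} holds, then \eqref{eq:ver} holds with $\Delta_T=C\big(1+\sqrt{T\,H_T(P|P')}\big)$.
\end{theorem}

In particular, an optimal feedback has zero loss in its own model, and $\Erg^*$ does not depend on the initial state.

\subsection{Stationary clocks}
The next two lemmas show that entropy controls how much a controller can gain from the remote past.

\begin{lemma}\label{lem:ent}
Let $P$ be stationary, and write $H_T=H_T(P|\Pi)$.
\begin{itemize}
\item[(i)] The function $T\mapsto H_T$ is convex and $H_T/T\uparrow\Ent(P)$. The analogous statement holds with any Poisson clock in place of $\Pi$.
\item[(ii)] For every clock $Q$ and every $L>0$,
\[
H(P|Q^L)=\Ent(P)-H_L/L+H_L(P|Q)/L.
\]
\item[(iii)] Let $P_n$ be stationary, with $P_n\to P$ weakly and $\Ent(P_n)\to\Ent(P)$. Then, for every $L$, we have $H_L(P_n|\Pi)\to H_L$, and the restrictions to $(0,L]$ converge in total variation.
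\end{itemize}
\end{lemma}

\begin{proof}
(i) A Poisson process has independent increments. Therefore
\[
I(u,L):=H_{u+L}-H_u-H_L
\]
is the mutual information between the configurations on $(0,u]$ and $(u,u+L]$. By stationarity it is nondecreasing in $u$. Hence $H_{u+L}-H_u$ is nondecreasing in $u$, which gives convexity. Since $H_0=0$, (i) follows. These increments increase to $L\Ent(P)$, so
\begin{equation}\label{eq:mi}
L\Ent(P)-H_L=\sup_uI(u,L).
\end{equation}

(ii) On $(0,jL]$, the function $\log(dQ^L/d\Pi)$ is a sum of $j$ terms, each of $P$-mean $H_L-H_L(P|Q)$. Thus $H_{jL}(P|Q^L)=H_{jL}-jH_L+jH_L(P|Q)$. Divide by $jL$ and let $j\to\infty$.

(iii) Clocks have no fixed event times, so weak convergence passes to restrictions to intervals. Relative entropy is jointly lower semicontinuous. Hence $H_L$ and $I(u,L)$ are lower semicontinuous functions of $P$, and by \eqref{eq:mi} so is $L\Ent(P)-H_L$. The sum of $H_L$ and $L\Ent(P)-H_L$ converges along $P_n$, so each of them converges.

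Put $M_n=(P_n+P)/2$. Csisz\'ar's parallelogram identity \cite{Csi} reads
\[
H_L(P_n|M_n)+H_L(P|M_n)=H_L(P_n|\Pi)+H_L(P|\Pi)-2H_L(M_n|\Pi).
\]
Since $M_n\to P$ weakly, the upper limit of the right side is at most zero. Pinsker's inequality gives convergence in total variation.
\end{proof}

\begin{lemma}\label{lem:window}
If $P$ is stationary, then $J_T^*/T\to\Erg^*(\pl,P)$. For every $\varepsilon>0$, there is a structural $C$, depending on $\varepsilon$, such that for all $L>0$,
\begin{equation}\label{eq:window}
\Big|\Erg^*(\pl,P)-\frac{J_L^*}L\Big|\le2\varepsilon+\frac CL+C\sqrt{\Ent(P)-\frac{H_L(P|\Pi)}L}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ver} with $(\pl',P')=(\pl,P^L)$. The function $\rho$ depends only on the current block, and all blocks have the same law under $P$. Hence $G_{jL}=jG_L$ and $G_T/T\to G_L/L$. By Lemma~\ref{lem:ent}(ii),
\[
\limsup_{T\to\infty}|J_T^*/T-G_L/L|\le\varepsilon+C\sqrt{\Ent(P)-H_L(P|\Pi)/L}.
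\]
Since $H_L(P|P^L)=0$, the same theorem with $T=L$ gives $|J_L^*-G_L|\le\varepsilon L+C$. Thus every limit point of $J_T^*/T$ satisfies \eqref{eq:window} in place of $\Erg^*$. Letting $L\to\infty$ and then $\varepsilon\to0$ shows that there is only one limit point. It equals $\Erg^*$ because an optimal feedback has zero loss.
\end{proof}

\subsection{Two test plants}
Necessity will follow from two families of plants. In both, $dX=-X\,dt+dW$ in one dimension and nothing else depends on $x$. Thus (A6) and (G) hold with $\V=1+x^2$. Both satisfy (A4) with the empty word.

The \emph{machine} $\mathfrak m_A$ has regimes $1$ (up) and $2$ (down). It is repaired spontaneously at rate one. While it is up, an event of mark $k$ breaks it with probability $\zeta_k$, where $\zeta\in[0,1]^K$ is the action. There are no other transitions. Only its costs depend on $A$:
\[
c(1,\zeta)=\lambda_+\sum_ke^{-A\zeta_k},\qquad c(2,\zeta)=A.
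\]

\begin{lemma}\label{lem:machine}
Let $v$ be an optimal feedback for $(\mathfrak m_A,P')$. As $A\to\infty$, uniformly in the clocks,
\[
\Loss(v;\mathfrak m_A,P)=H(P|P')+O(1/A).
\]
If $P$ is stationary, then also $\Erg^*(\mathfrak m_A,P)=K\lambda_+-\Ent(P)+O(1/A)$, uniformly in $P$.
\end{lemma}

\begin{proof}
Let $V_\alpha$ solve the discounted equation \eqref{eq:disc} for $P'$. By uniqueness, it does not depend on $x$. The bounded function $w=V_\alpha(\cdot,2,\cdot)-V_\alpha(\cdot,1,\cdot)$ satisfies
\begin{gather*}
\partial_tw+\sum_k\lambda_k'(w^{+k}-w)-(1+\alpha)w+A-\mu=0,\\
\mu=\min_\zeta\sum_k\big(\lambda_+e^{-A\zeta_k}+\lambda_k'\zeta_kw^{+k}\big).
\end{gather*}
So $w$ is the expected future integral of $A-\mu$, discounted at rate $1+\alpha$. Taking $\zeta=0$ gives $\mu\le K\lambda_+$. For $A\ge K\lambda_+$ this gives $w\ge0$, and hence $\mu\ge0$. In the limit $\alpha\to0$ we obtain $A-K\lambda_+\le w\le A$.

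For large $A$, the minimizing action in regime $1$ is therefore given by
\[
u_k:=\lambda_+e^{-A\zeta_k}=\lambda'_kw^{+k}/A=\lambda_k'+O(1/A).
\]
In particular, $\zeta_k=O(1/A)$. Run this feedback under $P$. The numbers of failures and repairs differ by at most one, so
\[
\E\int_0^T\one_{\{S_t=2\}}dt=\E\int_0^T\one_{\{S_t=1\}}\sum_k\lambda_{t,k}\zeta_k\,dt+O(1)=O(1+T/A).
\]
Since $A\zeta_k=\log(\lambda_+/u_k)$, it follows that
\begin{align*}
J_T(v)&=\E\int_0^T\one_{\{S_t=1\}}\sum_k\Big(u_k+\lambda_{t,k}\log\frac{\lambda_+}{u_k}\Big)dt+O(A)\\
&=\E\int_0^T\sum_k\Big(\lambda'_{t,k}+\lambda_{t,k}\log\frac{\lambda_+}{\lambda'_{t,k}}\Big)dt+O(A+T/A)\\
&=K\lambda_+T-H_T(P|\Pi)+H_T(P|P')+O(A+T/A).
\end{align*}
When $P'=P$, the left side is $J_T^*+o(T)$. Both claims follow.
\end{proof}

A \emph{register} uses an independent Poisson process of rate $\gamma$, whose points we call ticks and give the mark $0$. Its state $Y_t$ is the word formed by the last $r$ marks of the ticks and the clock together, initially padded with zeros. Taking $Y$ as the regime, with ticks as spontaneous jumps and a single action, gives a \emph{register plant} for each nonnegative cost $c(Y)$.

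\begin{lemma}\label{lem:reg}
Let $f_1,\dots,f_K\ge0$ be Lipschitz on $[0,\infty)$ and vanish on $[L,\infty)$. Put
\[
F_t=\exp\Big(-\sum_{(t_l,k_l)\in\eta_t}f_{k_l}(t-t_l)\Big).
\]
For every $\varepsilon>0$, if $\gamma$ and $r/\gamma$ are large enough, there is a function $\widehat F$ with values in $[0,1]$ such that $\E|F_t-\widehat F(Y_t)|\le\varepsilon$ for all clocks and all $t\ge2L$.
\end{lemma}

\begin{proof}
Define $\widehat F$ by the same formula, summing over the clock events in the word. Replace the age of each event by the number of later ticks divided by $\gamma$.

Suppose that $(t-2L,t]$ contains at least $\gamma L$ ticks and at most $r$ marks in all. Then all its events are in the word, and older events contribute to neither sum. The age of each event in this interval is estimated with mean error at most $\sqrt{2L/\gamma}$. Consequently,
\[
\E|F_t-\widehat F(Y_t)|\le2LK\lambda_+\max_k\mathrm{Lip}(f_k)\sqrt{\frac{2L}\gamma}+\frac2{\gamma L}+\frac{2L(\gamma+K\lambda_+)}r.
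\]
The last two terms bound the probabilities of the exceptional cases, by the Chebyshev and Markov inequalities.
\end{proof}

\subsection{Continuity}
We can now characterize convergence of the optimal values. The clocks need not be ergodic.

\begin{theorem}\label{thm:cont}
For stationary clocks $P_n,P$, the following are equivalent.
\begin{itemize}
\item[(a)] $P_n\to P$ weakly and $\Ent(P_n)\to\Ent(P)$.
\item[(b)] $\Erg^*(\pl_n,P_n)\to\Erg^*(\pl,P)$ for all plants $\pl_n\to\pl$.
\item[(c)] $\Erg^*(\pl,P_n)\to\Erg^*(\pl,P)$ whenever $\pl$ is a machine or a register plant.
\end{itemize}
If $P$ is Poisson, they are also equivalent to $H(P_n|P)\to0$.
\end{theorem}

\begin{proof}
Assume (a). Apply Theorem~\ref{thm:ver} with $(\pl',P')=(\pl_n,P_n)$, once to the true model $(\pl_n,P_n)$ and once to $(\pl,P_n)$. The quantity $G_T$ is the same in both cases. Hence
\[
|\Erg^*(\pl_n,P_n)-\Erg^*(\pl,P_n)|\le2\varepsilon+C\|\pl_n-\pl\|_R,
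\]
and it suffices to treat the fixed plant $\pl$.

Fix $L$, and let $d_n$ be the total variation distance between $P_n$ and $P$ on $(0,L]$. By Lemma~\ref{lem:ent}(iii), $d_n\to0$. The conditional cost of a feedback given the path of the clock does not depend on the law of the clock. Its costs $J_L$ under $P_n$ and $P$ therefore differ by at most $MLd_n$. By \eqref{eq:ver}, an optimal feedback is within $2\varepsilon L+2C$ of $J_L^*$ in its own model. Using the optimal feedback of each model in the other gives
\[
|J_L^*(\pl,P_n)-J_L^*(\pl,P)|\le2\varepsilon L+2C+MLd_n.
\]
Combine this with \eqref{eq:window} for both clocks, and use Lemma~\ref{lem:ent}(iii) again:
\[
\limsup_n|\Erg^*(\pl,P_n)-\Erg^*(\pl,P)|\le6\varepsilon+\frac{4C}L+2C\sqrt{\Ent(P)-\frac{H_L(P|\Pi)}L}.
\]
Let $L\to\infty$ and then $\varepsilon\to0$. This proves (b), which contains (c).

Assume (c). Lemma~\ref{lem:machine} gives $\limsup_n|\Ent(P_n)-\Ent(P)|=O(1/A)$ for all large $A$, so the entropy rates converge. For a stationary clock, $\E F_t=\E F_L$ for $t\ge L$. By Lemma~\ref{lem:reg}, this number is approximated by ergodic costs of register plants, uniformly in the clock. Hence $\E^{P_n}F_L\to\E^PF_L$ for all choices of $L$ and $f$. By stationarity, these are the Laplace functionals of the point processes for all nonnegative Lipschitz functions of compact support. Their convergence implies weak convergence \cite{Kal}. This proves (a).

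Finally, let $P$ be Poisson. By \eqref{eq:H}, for stationary $Q$ the difference $H(Q|P)-\Ent(Q)$ is an affine function of the mean rates of $Q$. These rates are weakly continuous, since the counts are dominated by Poisson variables. Under weak convergence, therefore, $\Ent(P_n)\to\Ent(P)$ is equivalent to $H(P_n|P)\to0$. The latter condition itself implies weak convergence, because $H_T(P_n|P)\le T\,H(P_n|P)$ by Lemma~\ref{lem:ent}(i).
\end{proof}

\subsection{Robustness}
The criterion for robustness is different, and it needs no stationarity.

\begin{theorem}\label{thm:rob}
For clocks $P_n,P$, the following are equivalent.
\begin{itemize}
\item[(a)] $H(P|P_n)\to0$.
\item[(b)] For all plants $\pl_n\to\pl$ and all optimal feedbacks $v_n$ for $(\pl_n,P_n)$, we have $\Loss(v_n;\pl,P)\to0$.
\item[(c)] The conclusion of \textup{(b)} holds with $\pl_n=\pl=\mathfrak m_A$ for every $A>0$.
\end{itemize}
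Moreover, if $\pl$ satisfies \textup{(G)} and $v$ is an optimal feedback for $(\pl,P')$, then in the model $(\pl,P)$,
\begin{equation}\label{eq:rate}
J_T(v)-J_T^*\le C\big(1+\sqrt{T\,H_T(P|P')}\big),\qquad\Loss(v;\pl,P)\le C\sqrt{H(P|P')},
\end{equation}
with $C$ independent of $T$ and of both clocks.
\end{theorem}

\begin{proof}
By \eqref{eq:ver}, $J_T(v_n)-J_T^*\le2\Delta_T$. Thus
\begin{equation}\label{eq:loss}
\Loss(v_n;\pl,P)\le2\varepsilon+2C\big(\|\pl_n-\pl\|_R+\sqrt{H(P|P_n)}\big).
\end{equation}
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that (a) implies (b), which contains (c). If (c) holds, Lemma~\ref{lem:machine} gives $\limsup_nH(P|P_n)=O(1/A)$ for all large $A$, which is (a). The last assertion of Theorem~\ref{thm:ver} gives \eqref{eq:rate}.
\end{proof}

In \cite{PR}, continuity is a step towards robustness. With memory, continuity does not imply robustness (Example~\ref{ex:cont}), but it does so after forgetting.

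\begin{corollary}\label{cor:reset}
Let $P_n,P$ satisfy the equivalent conditions of Theorem~\ref{thm:cont}, and let $\pl_n\to\pl$. If $v_{n,L}$ is an optimal feedback for $(\pl_n,P_n^L)$, then
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Loss(v_{n,L};\pl,P)=0.
\]
\end{corollary}

\begin{proof}
On $(0,L]$, the densities $dP_n/d\Pi$ converge in $L^1(\Pi)$ by Lemma~\ref{lem:ent}(iii). Their logarithms are bounded in absolute value by $C(L+N_L)$, where $N_L$ is the number of events. Dominated convergence gives $H_L(P|P_n)\to0$. Now use Lemma~\ref{lem:ent}(ii) and \eqref{eq:loss}.
\end{proof}

\begin{corollary}[A universal feedback]\label{cor:univ}
For every plant $\pl$, there is a feedback $v$ with $\Loss(v;\pl,P)=0$ for every stationary clock $P$.
\end{corollary}

\begin{proof}
For each integer $L\ge1$, choose clocks $Q_{L,j}$, $j\ge1$, whose intensities are dense in $L^2(dt\otimes\Pi)$ among those of all clocks on $(0,L]$. Intensities are bounded and $P\ll\Pi$ on this interval, so $\inf_jH_L(P|Q_{L,j})=0$ for every clock $P$.

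The mixture $Q=\sum_{L,j}2^{-L-j}(Q_{L,j})^L$ is a clock, since its intensity is a posterior average of elements of $\Lambda$. It satisfies
\[
H_T(P|Q)\le H_T(P|(Q_{L,j})^L)+(L+j)\log2.
\]
By Lemma~\ref{lem:ent}(i) and (ii), $H(P|Q)=0$ for every stationary $P$. Take an optimal feedback for $(\pl,Q)$ and apply Theorem~\ref{thm:rob}.
\end{proof}

\begin{corollary}[Finitely many regimes suffice]\label{cor:finite}
Let $\pl$ satisfy \textup{(G)}, let $P$ be stationary, and let $\varepsilon>0$. There are a register $Y$ and a $\Lambda$-valued function $g$ with the following property. The Markov regime-switching model with regime $(S,Y)$ and event intensity $g(Y)$ has an optimal stationary Markov control whose loss in $(\pl,P)$ is at most $\varepsilon$. The controller generates the ticks itself.
\end{corollary}

\begin{proof}
Let $e(s)$ be the derivative of $H_s(P|\Pi)$. It increases to $\Ent(P)$. The mutual information $I(u,L)$ is the mean relative entropy of the conditional law on $(u,u+L]$ with respect to the unconditional law. By \eqref{eq:H},
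\[
\int_0^L\E\,\varphi\big(\lambda_{u+s},\lambda(s,\theta_u\eta_{u+s})\big)\,ds=I(u,L)=\int_0^L\big(e(u+s)-e(s)\big)\,ds.
\]
The integrands therefore agree for almost every $(u,s)$. Given $\kappa>0$, by \eqref{eq:quad} we can fix a large $s$ such that
\[
\E|\lambda_t-\lambda(s,\theta_{t-s}\eta_t)|^2\le\kappa^2\qquad\text{for almost every }t>s.
\]
The law of the window $\theta_{t-s}\eta_t$ does not depend on $t$. The functionals in Lemma~\ref{lem:reg}, with $L=s$, are closed under products and generate its $\sigma$-field. Their span is thus dense in $L^2$. Apply that lemma to finitely many of them, and project onto $\Lambda$. This gives a register and a function $g$ with $\E|\lambda_t-g(Y_t)|^2\le9\kappa^2$ for almost every $t>2s$.

Now regard the ticks as an additional mark of the clock, with $q^0$ the identity and with intensity $\gamma$ in both the true and the design model. Give the other marks the design intensity $g(Y)$. The iteration that constructs $V_\alpha$ in the appendix preserves functions of $(z,Y)$ alone. Hence there is an optimal feedback depending only on $(z,Y)$.

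The constant in \eqref{eq:rate} is independent of $\gamma$. Indeed, the proof of that estimate uses only (G) and the bound $|D|\le C\sqrt\V$, which comes from Lemma~\ref{lem:coup}. Ticks do not move the plant, so the favourable event in that lemma need not restrict them. Admissible controls already allow independent randomization, so the ticks do not change the true optimum either. The loss is thus at most $C\kappa$, and $\kappa$ is arbitrary.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section, $K=1$ and $\Lambda=[1/2,2]$.

\begin{example}[Continuity without robustness]\label{ex:cont}
Let $P$ be Poisson with rate $1$. Under $P_n$, let the intensity be $2$ if the preceding $n^3$ time units contain at most $(1+\frac1{2n})n^3$ events, and $1+\frac1n$ otherwise. A stationary version is obtained by thinning a Poisson process of rate $2$ on the whole line, because that process has gaps longer than $n^3$ arbitrarily far in the past.

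The process $P_n$ dominates a Poisson process of rate $1+\frac1n$. By Chebyshev's inequality, the first alternative has $P_n$-probability $O(1/n)$, whereas its $P$-probability is $1-O(1/n)$. Hence
\[
H(P_n|P)\to0,\qquad H(P|P_n)\to1-\log2.
\]
The optimal values converge for every plant. Yet for a machine with large $A$, the loss stays bounded away from zero.
\end{example}

\begin{example}[Robustness without continuity]
Keep the same $P$. Let $P_n$ be the Cox process directed by a stationary Markov chain on $\{1,2\}$ that flips at rate $1/n$. On $(0,T]$ we have $P_n\ge\frac12e^{-T/n}P$, so $H(P|P_n)\le1/n$. Robustness holds for every plant. But $P_n$ has mean rate $3/2$, so it does not converge weakly to $P$, and continuity fails for some plant.
\end{example}

\begin{example}[Finite windows do not determine the limit]\label{ex:window}
Divide time into unit cells with a uniform random phase. Let $P$ be the Cox process whose rates on the cells are independent and uniform on $\{1,2\}$. For $P_n$, draw $n$ such rates and repeat them periodically. The two laws agree on every interval of length $n-1$.

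Under $P_n$, the infinite past determines the directing rate, by the law of large numbers. Martingale convergence gives $\Ent(P_n)=\frac12\varphi(1,2)$. Under $P$, the past does not determine the rate of the current cell, and strict convexity gives $\Ent(P)<\frac12\varphi(1,2)$. So the ergodic values of some machine fail to converge. This happens even though, on each fixed horizon, every feedback eventually has exactly the same cost in the two models.
\end{example}

\begin{example}[The square root is sharp]
Take the auxiliary diffusion of the test plants, two regimes, cost $\one_{\{S=2\}}$ and spontaneous repair at rate $1$. In regime $1$ there are two actions: fail spontaneously at rate $1$, or fail at the next event. If $P'$ is Poisson with rate $1-\epsilon$, its optimal feedback takes the second action. If $P$ has rate $1+\epsilon$, the loss is
\[
\frac{1+\epsilon}{2+\epsilon}-\frac12\sim\frac\epsilon4,\qquad\text{while}\qquad H(P|P')\sim2\epsilon^2 .
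\]
\end{example}

\section{Conclusion}\label{sec:conc}

For observed exogenous clocks with intensities bounded above and away from zero, the two ergodic questions of \cite{PR} have exact and different answers. A sequence of models yields asymptotically optimal feedbacks for all plants precisely when its expected log-likelihood per unit time approaches that of the truth. For stationary clocks, it predicts all optimal costs correctly in the limit precisely when it converges in distribution and in entropy rate.

The proofs use that the control changes neither the law of the clock nor what is seen of it. They do not cover hidden clocks, memory created by the controlled trajectory itself, or unbounded intensities.

\appendix
\section{Verification Theorem}\label{app}

We use three classical facts. In each, the diffusion matrix is bounded and uniformly elliptic on the region considered, and the drift is bounded and measurable there. Constants depend only on these bounds, the region, the time parameters and, where assumed, the Lipschitz constant of $a$.
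\begin{itemize}
\item[(F1)] \cite{Aro} Let $a$ be Lipschitz and let $B$ be a ball. Kill the diffusion at a bounded rate, and on leaving the concentric ball of twice the radius. Its transition density over any time in $[s_0,1]$, where $s_0>0$, is bounded below on $\overline B\times\overline B$.
\item[(F2)] \cite{Lie} Let $a$ be Lipschitz, and let $u$ be a strong solution of $\partial_tu+\Tr(a\nabla^2u)+b\cdot\nabla u=f$ on $(s,s+2)\times B_{R+1}$. Then $\|u\|_{W^{1,2,p}((s,s+1)\times B_R)}\le C(\|u\|_\infty+\|f\|_\infty)$. This norm controls H\"older norms of $u$ and $\nabla u$.
\item[(F3)] \cite{Kry} Let an It\^o process start in $B_R$ at time $t$ and leave it at time $\tau$. Then $\E\int_t^{\tau\wedge(t+L)}|f(s,X_s)|\,ds\le C\|f\|_{L^p((t,t+L)\times B_R)}$, also conditionally on the past. It\^o's formula holds up to this time for functions in $W^{1,2,p}$.
\end{itemize}
For functions that depend on the history, we apply (F3) between successive jumps of $(S,\eta)$ and compensate the jumps. This gives Dynkin's formula with generator $\partial_t+\A$.

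\begin{lemma}\label{lem:coup}
For every $\epsilon\in(0,1]$, there is a structural $C_\epsilon$ with the following property. Fix a clock, a relaxed feedback, an initial pair $(t,\eta)$ and states $z,z'$. The controlled processes $Z,Z'$ from these states can be constructed with a common clock so that they agree after a random time $\tau$, and
\begin{gather}
\E(\tau-t)\le\epsilon\big(\V(z)+\V(z')\big)+C_\epsilon,\label{eq:c1}\\
\E\int_t^\tau\big(h(Z_s)+h(Z_s')\big)\,ds\le C_\epsilon\big(\V(z)+\V(z')\big).\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proof}
For each arrow in (A4), fix a small ball on which its rate or probability is bounded below for all actions. Let $B$ be a ball containing these balls, with $h\ge2C_0+1/\epsilon$ outside $B$.

Fix disjoint, ordered closed intervals $I_1,\dots,I_r\subset(0,1)$ of positive length. Call a unit stretch of the clock \emph{favourable} if it has exactly $r$ events, the $l$th with mark $k_l$ and relative time in $I_l$. Whatever the past, this has probability at least $e^{-K\lambda_+}\prod_l(\lambda_-|I_l|)$.

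Condition on a favourable stretch, and start in $\overline B\times\Reg$. Follow a path to $i_*$ given by (A4). By (F1), with probability bounded below, $X$ reaches the inner half of the ball for the next arrow at a prescribed time, without a spontaneous jump. For a labelled arrow we prescribe the time of its event, and the arrow is then taken with probability bounded below. For an unlabelled arrow, the required jump occurs within a short fixed time, before any other jump and before $X$ leaves the ball, again with probability bounded below. The gaps around the intervals $I_l$ leave time for all these steps. A last application of (F1) shows that the law at the end of the stretch dominates a fixed multiple of Lebesgue measure on $B\times\{i_*\}$.

Now run $Z,Z'$ independently given the clock until both are in $\overline B\times\Reg$. Sample the next unit stretch of the clock. Then sample the two paths from their conditional laws, with maximally coupled endpoints. If the endpoints agree, continue identically. Otherwise repeat the procedure. Each copy, together with the clock, has the correct law. Each attempt succeeds with conditional probability at least some structural $\delta_\epsilon>0$.

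During a waiting period, $\V(Z)+\V(Z')$ has drift at most
\[
2C_0-h(Z)-h(Z')\le-\max\Big\{\frac1\epsilon,\ \frac{h(Z)+h(Z')}{2C_0+1}\Big\}.
\]
The first waiting period thus contributes at most $\epsilon(\V(z)+\V(z'))$ to \eqref{eq:c1}, and at most $(2C_0+1)(\V(z)+\V(z'))$ to \eqref{eq:c2}. In an attempt starting at time $s$, each copy satisfies, conditionally on the past,
\[
\E\Big[\V(Z_{s+1})+\int_s^{s+1}h(Z_u)\,du\Big]\le\max_{\overline B\times\Reg}\V+C_0.
\]
So each attempt, together with the following waiting period, contributes a bounded amount to both expectations. The expected number of attempts is at most $1/\delta_\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hjb}]
\emph{Step 1: the discounted equation.} For $\alpha\in(0,1]$, we solve
\begin{equation}\label{eq:disc}
\partial_tV_\alpha+\min_\zeta\big[\A_\zeta^{\lambda(t,\eta)}V_\alpha+c\big]=\alpha V_\alpha.
\end{equation}
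Put $\Gamma=M+K\lambda_+$, and let $\mathcal J_\zeta$ be $\Gamma$ times the identity plus the jump part of $\A_\zeta^\lambda$. This operator is positive, and $\mathcal J_\zeta1=\Gamma$. Given a bounded Borel $f$, consider for each $(i,\eta)$ the scalar equation
\[
\partial_tu+\Tr(a\nabla^2u)+\min_\zeta\big[b\cdot\nabla u+c+\mathcal J_\zeta f\big]=(\alpha+\Gamma)u.
\]
It is the HJB equation of an ordinary diffusion with a bounded running cost. Exhaustion by cylinders and (F2) give a bounded solution in $W^{1,2,p}_{\rm loc}$. By (A2) and (F3), any such solution is the value function, so it is unique. By (F2) and uniqueness, it depends continuously on the running cost under bounded convergence in measure on compact sets. It is therefore jointly Borel in $(t,z,\eta)$.

The representation as a value function shows that $f\mapsto u$ is a contraction in the supremum norm, with factor $\Gamma/(\alpha+\Gamma)$. Its fixed point is the unique bounded solution of \eqref{eq:disc}, and $0\le\alpha V_\alpha\le M$.

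\emph{Step 2: oscillation in the state.} Let $v_\alpha$ be a Borel minimizing selector. By Dynkin's formula, $V_\alpha$ is the discounted cost of $v_\alpha$. Lemma~\ref{lem:coup} gives
\begin{equation}\label{eq:osc}
|V_\alpha(t,z,\eta)-V_\alpha(t,z',\eta)|\le M\epsilon\big(\V(z)+\V(z')\big)+MC_\epsilon.
\end{equation}
Fix $\chi\in C_c^\infty(B_1)$ with $\int\chi^2=1$, and set
\[
D_\alpha(t,z,\eta)=V_\alpha(t,z,\eta)-\int V_\alpha(t,x,i_*,\eta)\chi^2(x)\,dx.
\]
Then $D_\alpha$ satisfies the first bound in \eqref{eq:bounds}. The subtracted term does not depend on $z$, so its generator depends on neither $z$ nor $\zeta$. Hence, for some function $\rho_\alpha(t,\eta)$,
\begin{equation}\label{eq:Da}
\partial_tD_\alpha+\min_\zeta\big[\A_\zeta^{\lambda(t,\eta)}D_\alpha+c\big]-\alpha D_\alpha=\rho_\alpha(t,\eta).
\end{equation}

\emph{Step 3: local estimates.} Fix $\eta$. Insert the selector in \eqref{eq:Da} to get
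\[
\partial_tD_\alpha+\Tr(a\nabla^2D_\alpha)+\tilde b\cdot\nabla D_\alpha+\tilde f=\rho_\alpha(t).
\]
By Step 2, $D_\alpha$, $\tilde b$ and $\tilde f$ have structural bounds on each ball. Work in regime $i_*$, where $\int D_\alpha\chi^2\,dx=0$ for all $t$. Multiplying by $\chi^2$ and integrating by parts gives
\begin{equation}\label{eq:rho}
\rho_\alpha(t)=\int\Big(-\operatorname{div}(\chi^2a)\cdot\nabla D_\alpha+\chi^2(\tilde b\cdot\nabla D_\alpha+\tilde f)\Big)dx.
\end{equation}
We take this formula as a Borel version of $\rho_\alpha$. It yields $|\rho_\alpha(t)|\le C(1+\|\chi\nabla D_\alpha(t)\|_2)$.

If we multiply by $\chi^2D_\alpha$ instead, the term with $\rho_\alpha$ vanishes. Ellipticity and Young's inequality then give
\[
\|\chi\nabla D_\alpha\|_2^2\le C+C'\frac d{dt}\int\chi^2D_\alpha^2\,dx.
\]
Integrating in time, we obtain $\int_s^{s+2}|\rho_\alpha|\,dt\le C$ for every $s\ge|\eta|$. In every regime, we can now apply (F2) to $D_\alpha-\int_s^t\rho_\alpha$. This bounds $\nabla D_\alpha$ locally. Formula \eqref{eq:rho} then bounds $\rho_\alpha$. So all of \eqref{eq:bounds} holds for $(D_\alpha,\rho_\alpha)$, uniformly in $\alpha$.

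\emph{Step 4: convergence.} There are uncountably many histories, so a diagonal argument is not available. We show instead that $D_\alpha$ is Cauchy. Put $\Phi=V_\alpha-V_\beta$ and $f=\alpha V_\alpha-\beta V_\beta$. From \eqref{eq:disc},
\[
(\partial_t+\A_{v_\alpha})\Phi\le f\le(\partial_t+\A_{v_\beta})\Phi.
\]
A pointwise mixture of the two selectors therefore gives a relaxed feedback $\bar v$ with $(\partial_t+\A_{\bar v})\Phi=f$. The weights are determined by the two gaps in the Hamiltonians, so they are Borel.

Apply Dynkin's formula up to time $T$ to the two copies of Lemma~\ref{lem:coup} under $\bar v$, with $\epsilon=1$. Subtract, and let $T\to\infty$. Since $\Phi$ and $f$ are bounded and $\E\tau<\infty$,
\begin{equation}\label{eq:cauchy}
|\Phi(t,z,\eta)-\Phi(t,z',\eta)|\le\E\int_t^\tau|f(s,Z_s,\eta_s)-f(s,Z'_s,\eta_s)|\,ds.
\end{equation}
By \eqref{eq:osc}, the integrand is at most
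\[
\min\big\{2M,\ C(\alpha+\beta)(\V(Z_s)+\V(Z_s'))\big\}.
\]
As $h$ has compact sublevel sets, this is at most $o(1)(h(Z_s)+h(Z_s'))$ when $\alpha,\beta\to0$, uniformly in the states. By \eqref{eq:c2} and \eqref{eq:cauchy}, $D_\alpha$ converges locally uniformly in $z$ and uniformly in $(t,\eta)$.

For each history, Step 3 gives locally uniform convergence of the gradients and weak convergence in $W^{1,2,p}_{\rm loc}$. The term $\tilde b\cdot\nabla D_\alpha+\tilde f$ in \eqref{eq:rho} is a minimum over $\zeta$ of uniformly convergent expressions, so $\rho_\alpha$ converges pointwise. The limits are Borel and satisfy \eqref{eq:hjb} and \eqref{eq:bounds}.

\emph{Step 5: the last two assertions.} Under (G), concavity gives
\[
\A_\zeta^\lambda\sqrt\V\le\frac{\A_\zeta^\lambda\V}{2\sqrt\V}\le\frac{C_0}2-\frac\delta2\sqrt\V .
\]
So Step 2 applies with $\sqrt\V$ as the Lyapunov function, and $|D|\le C\sqrt\V$.

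For the clock $P^L$, fix any history up to time $jL$. The restriction of $V_\alpha$ to its continuations, shifted back by $jL$, is again a bounded solution of \eqref{eq:disc}. By uniqueness it equals $V_\alpha$. This invariance passes to $D_\alpha$, to $\rho_\alpha$ through \eqref{eq:rho}, and to the limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
Let $U$ be admissible in the true model, and write $\rho_s=\rho(s,\eta_s)$. Fix $\epsilon>0$, $L\ge1$ and $R>R_0$. On $B_R$, the HJB equation for $(\pl',P')$ and \eqref{eq:bounds} give, for the true generator,
\begin{equation}\label{eq:ineq}
(\partial_s+\A^{\lambda_s}_{U_s})D+c(Z_s,U_s)\ge\rho_s-r_s,
\end{equation}
where
\[
r_s=C_R\Big(\|\pl-\pl'\|_R\,\big(1+|\nabla^2D(s,Z_s,\eta_s)|\big)+|\lambda_s-\lambda_s'|\Big).
\]
For $U=v$, the left side of \eqref{eq:ineq} is also at most $\rho_s+r_s$. By (F3), the exceptional null sets do not matter.

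Suppose that $|X_t|<R_0$. Let $\vartheta$ be the smaller of $t+L$ and the next exit time from $B_R$. Write $\E_t$ and $\Prob_t$ for conditioning on the past at time $t$, and put $\V_0=\max_{|x|\le R_0}\V$. By (A6), $\E_t\V(Z_\vartheta)\le\V_0+C_0L$. Hence
\begin{gather*}
|D(t,Z_t,\eta_t)|+\E_t|D(\vartheta,Z_\vartheta,\eta_\vartheta)|\le\epsilon(2\V_0+C_0L)+2C_\epsilon,\\
\Prob_t(\vartheta<t+L)\le\frac{\V_0+C_0L}{\min_{|x|=R}\V}.
\end{gather*}
Apply (F3) at time $t$ and after each later event, to the function $\max_i|\nabla^2D(\cdot,\cdot,i,\eta)|$ for the history then in force. The expected number of these events is at most $K\lambda_+L$. So $\E_t\int_t^\vartheta|\nabla^2D|\,ds\le C_{R,L}$.

Use Dynkin's formula and \eqref{eq:ineq} on $[t,\vartheta]$. Use $|c-\rho|\le C$ on $(\vartheta,t+L]$, and also when $|X_t|\ge R_0$. We obtain
\[
\frac1L\E\int_t^{t+L}\big(c(Z_s,U_s)-\rho_s\big)ds\ge-\omega(t),
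\]
and for $U=v$ the left side is at most $\omega(t)$, where
\begin{align*}
\omega(t)={}&C\,\Prob(|X_t|\ge R_0)+\epsilon C_0+\frac{2\epsilon\V_0+2C_\epsilon}L+\frac{C(\V_0+C_0L)}{\min_{|x|=R}\V}\\
&+C_{R,L}\|\pl-\pl'\|_R+\frac{C_R}L\E\int_t^{t+L}|\lambda_s-\lambda_s'|\,ds.
\end{align*}
Integrate over $t\in[0,T]$. The left side becomes $J_T(U)-G_T+O(L)$, because the law of the clock does not depend on $U$. By (A6) and \eqref{eq:quad},
\begin{gather*}
\int_0^T\Prob(|X_t|\ge R_0)\,dt\le\frac{\V(Z_0)+C_0T}{\inf_{|x|\ge R_0}h},\\
\E\int_0^{T+L}|\lambda_s-\lambda_s'|\,ds\le\sqrt{2\lambda_+T\,H_T(P|P')}+CL.
\end{gather*}
Choose $R_0$, $\epsilon$, $L$ and $R$ in this order, so that each of the first four terms of $\omega$ contributes at most $\varepsilon T/4$ plus a constant. This proves \eqref{eq:ver}.

Finally, suppose that $\pl'=\pl$ and (G) holds. Then \eqref{eq:ineq}, and its counterpart for $v$, hold on the whole space with $r_s=C|\lambda_s-\lambda_s'|\sqrt{\V(Z_s)}$. Moreover, $\sup_s\E\V(Z_s)\le\V(Z_0)+C_0/\delta$. Apply Dynkin's formula on $[0,T]$, stopped on leaving $B_R$. The stopped values of $D$ are bounded in $L^2$ uniformly in $R$, because $|D|\le C\sqrt\V$. We may therefore let $R\to\infty$. The resulting boundary terms are bounded uniformly in $T$. By the Cauchy--Schwarz inequality and \eqref{eq:quad}, $\E\int_0^Tr_s\,ds\le C\sqrt{T\,H_T(P|P')}$. This gives the last assertion.
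\end{proof}

\end{document}
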